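# Identification of Convolution Skew-$t$ Distributions from Decay along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the identification and recovery theorem of Chen, Hansen and Tong (2026) for convolution skew-$t$ (CST) distributions. Along every ray the joint density decays like a power, and the exponent reveals all latent subspaces and tail indices at once. The sign of one cosine expectation then determines each skewness vector. The proof needs no independent-subspace theorem, irreducibility lemma, tail measure, or tail constant. It also applies when the partition into subvectors is unknown, and to the raw family with arbitrary positive tail indices.

## 1 Introduction

Large movements in financial series are often attributed to latent shocks whose tails differ in weight and in symmetry. A model of such shocks can be interpreted only if the distribution of the data determines them. Second moments are not enough, because many loading matrices produce the same covariance.

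Hansen and Tong (2024) model the shocks as independent Student-$t$ subvectors and establish identification in that symmetric setting. Chen, Hansen and Tong (2026), henceforth CHT, allow asymmetry by using the skew-$t$ law of Azzalini and Capitanio (2003). Their CST model is
$$
Y=\mu+\Xi Z,\qquad Z=(Z_1',\ldots,Z_K')', \tag{1}
$$
with $\Xi$ nonsingular and the $Z_k$ independent, skew-$t$, and standardized. Their Theorem 2 shows that the law of $Y$ determines the parameters up to relabeling the subvectors and rotating within each one. Their maximum likelihood theory rests on this theorem.

We know of two proofs, both in CHT. The first shows that a skew-$t$ vector cannot be split linearly into independent parts. It then invokes the general uniqueness theorem for independent subspaces of Gutch and Theis (2012), and recovers skewness from a monotone ratio of tail constants of univariate projections. The second proof, of their Supplementary Theorem S.1, treats an unstandardized parameterization and avoids the Gutch–Theis theorem. It extracts the heaviest-tailed subvectors from a multivariate tail measure, using the same tail constants, divides out their characteristic functions, and repeats with the next tail index.

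This paper replaces those arguments with two observations. First, each subvector contributes to the decay exponent of the density along a ray unless its coordinates are constant on that ray. The directions of slower decay therefore form a union of $K$ subspaces, from which the latent subspaces can be read off. Ties among tail indices or dimensions need no separate treatment. Second, a skew-$t$ vector $X$ with location zero satisfies $\mathbb E\cos(u'X)>0$ for every $u$, and no nonzero translate of $X$ does. Since the skewness parameter of a standardized subvector is minus its location, this identifies it.

Several ingredients have precedents. Lin (1997) and Theis (2004) study identification of independent components through the log density, using its Hessian where we use its growth. That even functions of a skew-$t$ vector are unaffected by skewing is Proposition 2 of Azzalini and Capitanio (2003). Potgieter and Genton (2013) use the real part of the characteristic function to estimate location and scale in skew-symmetric models.

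CHT themselves use three of our ingredients for other purposes. They bound the skewing factor to obtain a likelihood envelope, use positivity of the real part of the characteristic function to justify division, and take maximal subspaces in the support of a tail measure. Our contribution is to apply these facts directly to the density and to the location, which makes the remaining machinery unnecessary. The normalization and the final recovery algebra are theirs, and we claim no priority for the symmetric case.

Section 2 defines the family and Section 3 states the theorem with its two lemmas. Section 4 removes the moment condition, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 The standardized family

### 2.1 Skew-$t$ subvectors

For $\Omega\succ0$, $\eta\in\mathbb R^d$, and $\nu\in(0,\infty)$, the distribution $\mathrm{ST}_d(0,\Omega,\eta,\nu)$ has density
$$
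g(x)=2\,t_d(x;\Omega,\nu)\,T_1\{w(x);\nu+d\},\qquad
w(x)=\left(\frac{\nu+d}{\nu+x'\Omega^{-1}x}\right)^{1/2}\eta'x. \tag{2}
$$
Here $t_d(x;\Omega,\nu)\propto(\nu+x'\Omega^{-1}x)^{-(\nu+d)/2}$ is the Student-$t$ density, and $T_1(\cdot\,;a)$ is the distribution function of a scalar Student-$t$ variable with $a$ degrees of freedom. From now on, a *skew-$t$ vector* means a vector with a density of the form (2), so its location is zero.

For $\nu>2$, Azzalini and Capitanio (2003, Section 4) give
$$
\mathbb E X=\frac{a_\nu\,\Omega\eta}{(1+\eta'\Omega\eta)^{1/2}},\qquad
\mathbb E XX'=\frac{\Omega}{c_\nu}, \tag{3}
$$
where $a_\nu=\sqrt{\nu/\pi}\,\Gamma\{(\nu-1)/2\}/\Gamma(\nu/2)$ and $c_\nu=(\nu-2)/\nu$.

### 2.2 Standardization and convolution

Given $m\in\mathbb R^d$ and $\nu\in(2,\infty)$, set
$$
\Omega=c_\nu(I_d+mm'),\qquad
\Delta=a_\nu^2-m'\Omega^{-1}m,\qquad
\eta=\Delta^{-1/2}\,\Omega^{-1}m. \tag{4}
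$$
The pair $(m,\nu)$ is *admissible* if $\Delta>0$. In that case $1+\eta'\Omega\eta=a_\nu^2/\Delta$, so (3) gives $\mathbb EX=m$ and $\mathbb EXX'=I_d+mm'$. Thus $Z(m,\nu)=X-m$ has mean zero and identity covariance.

In model (1), the subvectors $Z_k=X_k-m_k\in\mathbb R^{n_k}$ are independent and are built in this way from admissible pairs $(m_k,\nu_k)$. Let $n=\sum_kn_k$, and let $E_k$ be the $n\times n_k$ selection matrix with $Z_k=E_k'Z$. Write
$$
\Xi_{\bullet k}=\Xi E_k,\qquad \Xi_{kk}=E_k'\Xi E_k,\qquad A_k=E_k'\Xi^{-1}.
$$
The $k$th *latent subspace* is $V_k=\operatorname{col}(\Xi_{\bullet k})$.

## 3 Identification and recovery

### 3.1 Invariants and normalization

Following CHT, define
$$
b_k=\Xi_{\bullet k}m_k,\qquad
G_k=\Xi_{\bullet k}\Xi_{\bullet k}',\qquad
\zeta_k=\left(\nu_k,\ \frac{\|m_k\|^2}{a_{\nu_k}^2c_{\nu_k}(1+\|m_k\|^2)}\right).
$$
None of these changes when $(\Xi_{\bullet k},m_k)$ is replaced by $(\Xi_{\bullet k}Q_k,Q_k'm_k)$ with $Q_k$ orthogonal. CHT fix labels and orientations by the following convention.

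**Assumption 1 (Normalization).**

- **(I1)** The sequence $(n_k,\zeta_k)$, $k=1,\ldots,K$, is strictly increasing in lexicographic order.
- **(I2)** Each $D_k=E_k'G_kE_k$ is positive definite, and $\Xi_{kk}$ equals its symmetric positive-definite square root $D_k^{1/2}$.

### 3.2 Identification theorem

The theorem follows from two lemmas, both valid for all tail indices in $(0,\infty)$.

**Lemma 1 (Decay along rays).** *Let $Y=\xi+\Xi X$, where $\xi\in\mathbb R^n$, $\Xi$ is nonsingular, and $X$ stacks independent skew-$t$ vectors $X_1,\ldots,X_K$ with tail indices $\nu_1,\ldots,\nu_K$. The law of $Y$ determines $K$ and the pairs $(V_k,\nu_k)$ up to order.*

**Lemma 2 (Uniqueness of location).** *Let $X$ and $\widetilde X$ be skew-$t$ vectors in $\mathbb R^d$. If $X\overset{d}{=}B\widetilde X+h$ for a matrix $B$ and a vector $h$, then $h=0$.*

Lemma 1 comes from the following formula for the continuous density $f$ of $Y$:
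$$
\rho(v):=-\lim_{r\to\infty}\frac{\log f(rv)}{\log r}
=\sum_{k:\,A_kv\neq0}(\nu_k+n_k),\qquad v\in\mathbb R^n. \tag{5}
$$
For example, take two scalar subvectors with a common tail index $\nu$. The exponent is $\nu+1$ along the two loading columns and $2\nu+2$ along every other line through the origin. For one bivariate subvector it is $\nu+2$ in every direction. The exponent thus distinguishes the two partitions directly, which is why no irreducibility lemma is needed. Lemma 2 comes from the identity $\cos(s+\pi)=-\cos s$.

**Theorem 1 (Identification and recovery; CHT, Theorem 2).** *Suppose two admissible CST parameter values, with nonsingular loading matrices and tail indices in $(2,\infty)$, give the same law of $Y$. Mark the second by tildes. The two partitions of $n$ need not be assumed equal.*

*(i) We have $\widetilde\mu=\mu$ and $\widetilde K=K$. Moreover, for some permutation $\sigma$ and orthogonal matrices $Q_k$,*
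$$
\widetilde n_{\sigma(k)}=n_k,\qquad
\widetilde\nu_{\sigma(k)}=\nu_k,\qquad
\widetilde\Xi_{\bullet\sigma(k)}=\Xi_{\bullet k}Q_k,\qquad
\widetilde m_{\sigma(k)}=Q_k'm_k. \tag{6}
$$

*(ii) The two parameter values have the same quadruples $(n_k,\nu_k,b_k,G_k)$, up to order.*

*(iii) If both satisfy Assumption 1, they are equal, and*
$$
\Xi_{kk}=D_k^{1/2},\qquad
\Xi_{\bullet k}=G_kE_kD_k^{-1/2},\qquad
m_k=D_k^{-1/2}E_k'b_k. \tag{7}
$$

The statement in CHT is the case in which $(n_1,\ldots,n_K)$ is fixed in advance.

*Remark 1 (The ambiguity is exact).* For orthogonal $Q$, replacing $m$ by $Q'm$ in (4) turns $(\Omega,\Delta,\eta)$ into $(Q'\Omega Q,\Delta,Q'\eta)$. By (2), $Z(Q'm,\nu)\overset{d}{=}Q'Z(m,\nu)$, so every transformation in (6) preserves the law of $Y$. When $D_k\succ0$, the orthogonal matrix $Q_k=\Xi_{kk}'D_k^{-1/2}$ produces the orientation in (I2). The proof of Theorem 1 uses neither fact.

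## 4 The raw family without moment conditions

The raw CST model is
$$
Y=\mu+\Xi U,\qquad U_k\sim\mathrm{ST}_{n_k}(0,I_{n_k},\alpha_k,\nu_k),\qquad \nu_k\in(0,\infty), \tag{8}
$$
with $\Xi$ nonsingular and the subvectors $U_k$ independent. Here $Y$ need not have a mean. Put $\delta_k=\alpha_k/(1+\|\alpha_k\|^2)^{1/2}$, so that $\alpha_k=\delta_k/(1-\|\delta_k\|^2)^{1/2}$. Because neither lemma requires moments, they cover this model as well.

**Theorem 2 (Raw identification and recovery; CHT, Theorem S.1).** *If two parameter values in (8) give the same law of $Y$, then conclusions (i)–(iii) of Theorem 1 hold with $\delta_k$ in place of $m_k$, with $b_k=\Xi_{\bullet k}\delta_k$, and with $\zeta_k=(\nu_k,\|\delta_k\|^2)$. In particular, $\widetilde\alpha_{\sigma(k)}=Q_k'\alpha_k$.*

## 5 Conclusion

Identification of CST distributions follows from two properties of the skewing argument $w$ in (2). It is bounded, so skewing leaves the decay exponents unchanged, and these give the latent subspaces and tail indices. It is odd, so skewing leaves cosine expectations unchanged, and these give the locations.

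The argument relies on polynomial tails and a nonsingular loading matrix, so it does not reprove the general Gutch–Theis theorem. The consistency and asymptotic normality proofs in CHT use only the conclusion of the identification theorem, and they can be based on the present proof without change.

## Appendix A Proofs

### A.1 Proof of Lemma 1

In (2), Cauchy–Schwarz gives $w(x)^2\le(\nu+d)\,\eta'\Omega\eta$. The factor $T_1\{w(x);\nu+d\}$ therefore lies between a positive constant and one, and
$$
\log g(x)=-(\nu+d)\log(1+\|x\|)+O(1)\qquad\text{uniformly in }x.
$$
Let $g_k$ be the density of $X_k$. Then $Y$ has density
$$
f(y)=|\det\Xi|^{-1}\prod_{k=1}^K g_k\{A_k(y-\xi)\}.
$$
At $y=rv$, the logarithm of the $k$th factor is constant in $r$ if $A_kv=0$. Otherwise it is $-(\nu_k+n_k)\log r+O(1)$ as $r\to\infty$. This proves (5). A law has at most one continuous density, so the law of $Y$ determines $\rho$.

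Put $N_k=\ker A_k=\bigoplus_{l\ne k}V_l$. By (5),
$$
\{v:\rho(v)<\max\rho\}=N_1\cup\cdots\cup N_K.
$$
A real vector space is not a finite union of proper subspaces, so any subspace contained in this set lies in a single $N_k$. Also $N_l\not\subset N_k$ for $l\neq k$, because $N_l$ contains $V_k$ and $N_k$ does not. Hence $N_1,\ldots,N_K$ are distinct and are exactly the maximal subspaces contained in the set.

Thus $\rho$ determines $K$ and the $N_k$ up to order. It then determines $V_k=\bigcap_{l\neq k}N_l$, read as $\mathbb R^n$ if $K=1$. Finally, $\nu_k=\rho(v)-\dim V_k$ for any nonzero $v\in V_k$. $\square$

### A.2 Proof of Lemma 2

Since $w$ is odd and $T_1(s;a)+T_1(-s;a)=1$,
$$
g(x)+g(-x)=2\,t_d(x;\Omega,\nu). \tag{9}
$$
Now $t_d(\cdot\,;\Omega,\nu)$ is the mixture of $N(0,\Omega/W)$ densities with $W\sim\chi^2_\nu/\nu$. Because the cosine is even, (9) gives, for every $u$,
$$
\mathbb E\cos(u'X)=\int\cos(u'x)\,t_d(x;\Omega,\nu)\,dx
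=\mathbb E\exp\{-u'\Omega u/(2W)\}>0.
$$
The same positivity holds for $\widetilde X$. If $h\ne0$, choose $u$ with $u'h=\pi$. Then
$$
0<\mathbb E\cos(u'X)=-\mathbb E\cos\{(B'u)'\widetilde X\}<0,
$$
a contradiction. $\square$

### A.3 Proof of Theorem 1

**Step 1: the equivalence class.** Taking means gives $\widetilde\mu=\mu$. Lemma 1 applies with $\xi=\mu-\sum_k\Xi_{\bullet k}m_k$, and likewise to the second parameter value. So $\widetilde K=K$, and after relabeling the second value by a permutation $\sigma$, we have $\widetilde V_k=V_k$ and $\widetilde\nu_k=\nu_k$. It follows that $\widetilde n_k=n_k$ and $\widetilde\Xi_{\bullet k}=\Xi_{\bullet k}Q_k$ for nonsingular matrices $Q_k$.

Multiplying $\Xi Z\overset{d}{=}\widetilde\Xi\widetilde Z$ by $A_k$ gives
$$
X_k-m_k\overset{d}{=}Q_k(\widetilde X_k-\widetilde m_k).
$$
Taking covariances yields $Q_kQ_k'=I_{n_k}$. Lemma 2, with $h=m_k-Q_k\widetilde m_k$, yields $\widetilde m_k=Q_k'm_k$. This proves (i).

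**Step 2: invariants and recovery.** Return to the original labels. By (6),
$$
\widetilde b_{\sigma(k)}=b_k,\qquad \widetilde G_{\sigma(k)}=G_k,\qquad \widetilde\zeta_{\sigma(k)}=\zeta_k,
$$
which proves (ii). Under (I1), $\sigma$ matches two strictly increasing sequences, so it is the identity. Under (I2),
$$
G_kE_k=\Xi_{\bullet k}\Xi_{kk}'=\Xi_{\bullet k}D_k^{1/2},\qquad
E_k'b_k=\Xi_{kk}m_k=D_k^{1/2}m_k.
$$
These equations give (7). The right-hand sides of (7) are the same for both parameter values, so the two values are equal. $\square$

### A.4 Proof of Theorem 2

As above, Lemma 1 gives $\widetilde K=K$ and, after relabeling, $\widetilde n_k=n_k$, $\widetilde\nu_k=\nu_k$, and $\widetilde\Xi_{\bullet k}=\Xi_{\bullet k}Q_k$ with $Q_k$ nonsingular. Hence
$$
U_k\overset{d}{=}Q_k\widetilde U_k+A_k(\widetilde\mu-\mu).
$$
By Lemma 2, $A_k(\widetilde\mu-\mu)=0$ for every $k$, so $\widetilde\mu=\mu$. The continuous densities of $\widetilde U_k$ and $U_k$ therefore satisfy
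$$
\widetilde g_k(x)=|\det Q_k|\,g_k(Q_kx)\qquad\text{for all }x.
$$
Both densities equal $t_{n_k}(0;I_{n_k},\nu_k)$ at the origin, so $|\det Q_k|=1$. Taking even parts with (9) then gives $\|Q_kx\|=\|x\|$, so $Q_k$ is orthogonal.

The Student-$t$ factors now cancel. Since $T_1$ is strictly increasing, $\widetilde\alpha_k'x=\alpha_k'Q_kx$ for all $x$. Thus $\widetilde\alpha_k=Q_k'\alpha_k$ and $\widetilde\delta_k=Q_k'\delta_k$, which proves (i). Step 2 of Section A.3, with $\delta_k$ in place of $m_k$, proves (ii) and (iii). $\square$
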